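# Online Multivariate Changepoint Detection Under Drift: The Exact Order of the Number of Convex Hull Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio test for a change in a $p$-dimensional stream can be computed online from the vertices of the convex hull of the cumulative sums. For i.i.d. Gaussian data, the expected number of vertices after $n$ observations is of order $\log^p n$. We determine how far this guarantee extends when the mean varies. For fixed $p$, independent standard Gaussian noise and deterministic means of norm at most $\delta$, the largest possible expected number of vertices is, up to constants depending only on $p$,
$$\min\Big\{n,\ \sum_{j=0}^{p}(n\delta^2)^{1-(2/3)^j}(\log n)^{p-j}\Big\}.$$
A bounded drift can therefore produce order $n^{1-(2/3)^p}$ candidates, and no more. The order $\log^p n$ holds uniformly over these means if and only if $\delta=\mathcal O(n^{-1/2}\log^{3/2}n)$. When the pre-change mean is known, the lower bound applies to every pruning rule that is exact on all data. For that test we also show that, whatever the means, runs with no alarm at threshold $h\ge1$ contribute $\mathcal O(h^{p/2-1/6}\log^p n)$ to the expected number of vertices.

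## 1 Introduction

Likelihood ratio tests are a standard tool for monitoring a data stream (Siegmund and Venkatraman, 1995). If neither the time nor the size of the change is known, every past time is a candidate changepoint, and updates slow down as data accumulate. Functional pruning (Maidstone et al., 2017) discards the candidates that can never be optimal again. It underlies the univariate FOCuS algorithm (Romano et al., 2023) and its multivariate extension MdFOCuS (Pishchagina et al., 2025). Romano et al. (2026) describe current implementations, and Moen (2025) gives an approximate alternative based on grids.

For data in $\mathbb R^p$, the candidates of MdFOCuS are the vertices of a convex hull in $\mathbb R^{p+1}$. Using a formula of Kabluchko et al. (2017), Pishchagina et al. (2025, Theorem 6 and Corollary 1) show that their expected number is asymptotic to $(2/p!)\log^p n$ for i.i.d. continuous data. They note that one change at most doubles this number, and their complexity analysis assumes a bound of order $\log^p n$. The formula needs exchangeable observations. It gives no such guarantee for a stream whose baseline keeps fluctuating, even slightly.

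For $p=1$, the effect of a trend is familiar from isotonic regression. Meyer and Woodroofe (2000) prove a bound of order $n^{1/3}$ for bounded monotone means, and Groeneboom (2011) analyses the vertices for Brownian motion with a parabolic drift. In higher dimensions, the worst expected size of a noisy hull has been studied within the smoothed analysis of Spielman and Teng (2004); see Damerow and Sohler (2004), Devillers et al. (2016) and Calka and Yukich (2021). Those papers perturb each point independently. Here the noise accumulates, so its size depends on the time scale at which two points are compared. We know of no earlier sharp bound for this model when $p\ge2$.

In this paper we find the order of the worst expected number of vertices under Gaussian noise, for every fixed dimension and every bound on the means. The upper and lower bounds match, including logarithmic factors. For bounded means, the classical exponent $1/3$ is the first term of the sequence $1/3,\ 5/9,\ 19/27,\dots$. The upper bound comes from a recursion on the dimension that does not use exchangeability. The lower bound comes from a mean whose coordinates oscillate on different time scales.

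Section 2 defines the model and Section 3 states the results. Section 4 develops the recursion, and Section 5 constructs the extremal means. Complete proofs are in the Supplementary Material, which follows the references.

## 2 Problem Set-up

We observe
$$x_t=\mu_t+\varepsilon_t,\qquad t=1,2,\dots,$$
where the $\mu_t\in\mathbb R^p$ are deterministic and the $\varepsilon_t$ are i.i.d. $\mathcal N_p(0,I_p)$. Put $S_\tau=\sum_{t\le\tau}x_t$, with $S_0=0$, and $P(\tau)=(\tau,S_\tau)$. For a known pre-change mean of zero, the Generalized Likelihood Ratio statistic at time $N$ is
$$\mathrm{GLR}_N=\max_{0\le\tau<N}\frac{\|S_N-S_\tau\|^2}{N-\tau}.\tag{1}$$

Let $V_n$ be the number of vertices of the convex hull of $P(0),\dots,P(n)$. We identify a vertex with its index. Thus $\tau$ is a vertex if it is the unique maximiser of $t\mapsto\lambda t+\langle u,S_t\rangle$ for some $(\lambda,u)\in\mathbb R^{p+1}$. Pishchagina et al. (2025) omit the two end points, which amounts to replacing $n$ by $n-2$. MdFOCuS stores all the vertices, whether or not the pre-change mean is known.

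We study
$$M_p(n,\delta)=\sup\big\{\mathbb E V_n:\ \|\mu_t\|\le\delta\text{ for all }t\le n\big\}.$$
Adding a constant to the data leaves $V_n$ unchanged, so $\delta$ may be read as the size of the fluctuations about any baseline.

Throughout, $n\ge3$, norms are Euclidean, and $a\wedge b=\min(a,b)$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 Bounds on the Number of Changepoint Candidates

### 3.1 Means of bounded size

Define
$$\Delta=n\delta^2,\qquad \alpha_j=1-(2/3)^j,\qquad \Phi_p(n,\delta)=\sum_{j=0}^p\Delta^{\alpha_j}(\log n)^{p-j},$$
with the convention $0^0=1$.

**Theorem 1.** *For every $p\ge1$, uniformly in $n\ge3$ and $\delta\ge0$,*
$$M_p(n,\delta)\asymp n\wedge\Phi_p(n,\delta).$$

The term $j=0$ is the i.i.d. rate. The $j$th term is attained by a mean that moves in $j$ coordinates and is zero in the others.

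**Corollary 1.** *Fix $p$.*

1. *For fixed $\delta>0$, $M_p(n,\delta)$ is of exact order $n^{1-(2/3)^p}$.*
2. *$M_p(n,\delta_n)=\mathcal O(\log^p n)$ if and only if $\delta_n=\mathcal O(n^{-1/2}\log^{3/2}n)$.*

The critical size of the drift is the same in every dimension, but the cost of exceeding it is not. The table covers the dimensions for which MdFOCuS is recommended.

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Constant mean | $\log n$ | $\log^2n$ | $\log^3n$ | $\log^4n$ | $\log^5n$ |
| Worst bounded mean | $n^{1/3}$ | $n^{5/9}$ | $n^{19/27}$ | $n^{65/81}$ | $n^{211/243}$ |

### 3.2 Consequences for exact pruning

A *pruning rule* chooses sets $\mathcal T_N\subseteq\{0,\dots,N\}$ as functions of $x_1,\dots,x_N$, subject to $\mathcal T_{N+1}\subseteq\mathcal T_N\cup\{N+1\}$. It is *exact* if $\mathcal T_N$ contains a maximiser of (1) for every data sequence and every $N$.

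**Corollary 2.** *With suprema taken over means of norm at most $\delta$,*

1. *$\sup_\mu\mathbb E\sum_{N\le n}V_N\asymp n\,(n\wedge\Phi_p(n,\delta))$;*
2. *every exact pruning rule satisfies $\sup_\mu\mathbb E|\mathcal T_n|\ge M_p(n,\delta)/2-1$.*

For fixed $\delta>0$, evaluating the likelihood at every vertex at every step therefore takes order $n^{2-(2/3)^p}$ evaluations for the worst mean. By the second statement, a better exact pruning rule for (1) could improve the worst-case number of stored candidates by a constant factor at most.

### 3.3 The number of candidates before an alarm

A detector usually stops when (1) exceeds a threshold $h$. To tolerate means of size $\delta$ until time $n$, it needs a threshold of order at least $\Delta$, because a constant mean of that size gives $\mathbb E\|S_n\|^2/n=\Delta+p$. Conversely, if $h\ge2\Delta+C\log n$, a union bound shows that an alarm occurs by time $n$ with probability at most $n^{-2}$. The lower bound of Theorem 1 is then attained on runs that have not stopped.

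A small threshold does protect the algorithm, with no assumption on the means.

**Theorem 2.** *For every deterministic mean sequence, bounded or not, and every $h\ge1$,*
$$\mathbb E\Big[V_n\,\mathbf 1\Big\{\max_{N\le n}\mathrm{GLR}_N\le h\Big\}\Big]\le C\,h^{p/2-1/6}\log^p n.$$

For the usual thresholds, which are of order $\log n$, this bound is polylogarithmic.

## 4 Removing One Dimension at a Time

The upper bounds rest on two facts. Up to a constant factor, it suffices to count vertices that beat their competitors by a margin. Such a vertex is either isolated in time, or remains a vertex in one of a few projections of the stream. Margin arguments are common in smoothed analysis (Beier and Vöcking, 2006), and a planar alternative between long edges and large angles is used by Huiberts et al. (2023).

### 4.1 Sharp vertices

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, with partial sums $W_0=0,W_1,\dots,W_n$. Fix an integer $1\le s\le n$. Divide $\{0,\dots,n\}$ into *blocks* of $s$ consecutive indices, the last possibly shorter. For a block $B$, let $B^+$ be the set of indices within distance $s$ of $B$, and define
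$$Z_B=\max_{a<b\text{ in }B^+}\frac{|W_b-W_a|}{(s(b-a))^{1/4}},\qquad w_\tau=\Big\lfloor\frac{s}{(Z_B+5)^4}\Big\rfloor\quad(\tau\in B).$$
Cut $B$ into as few *pieces* as possible, each consisting of at most $w_\tau+1$ consecutive indices. There are at most $(Z_B+5)^4+1$ pieces. By scaling, $Z_B$ is stochastically dominated by the $1/4$-Hölder seminorm of Brownian motion on $[0,3]$, which has all moments. Hence
$$\mathbb E[\text{number of pieces in a block}]\le C.\tag{2}$$

For each $\tau$, let $\Gamma_\tau$ be a deterministic non-decreasing function with
$$\Gamma_\tau(0)=0,\qquad\sum_{k=1}^s(\Gamma_\tau(k)-\Gamma_\tau(k-1))^2\le\frac1{\log n},\tag{3}$$
and put $G_\tau(k)=k/\sqrt s+\Gamma_\tau(k)$.

Let $\mathcal F$ be a deterministic family of real functions on $\{0,\dots,n\}$. We call $\tau$ *exposed* if it uniquely maximises $W+f$ for some $f\in\mathcal F$. We call it *sharp* if, for some $f\in\mathcal F$,
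$$W_\tau+f(\tau)-W_t-f(t)>G_\tau(|t-\tau|\wedge w_\tau)\quad\text{for all }t\ne\tau.$$

**Lemma 1.** *For every $\tau$ and every closed set $\mathcal A\subseteq\mathbb R^n$,*
$$\mathbb P(\tau\text{ exposed},\ \xi\in\mathcal A)\le\frac1n+9e^9\,\mathbb P\big(\tau\text{ sharp},\ \operatorname{dist}(\xi,\mathcal A)\le3\big).$$

We take $\mathcal A=\mathbb R^n$ except in the proof of Theorem 2. Letting the width $w_\tau$ depend on the local noise avoids the loss of a logarithmic factor.

### 4.2 Vertices with a close neighbour

Let $z_t\in\mathbb R$ and $y_t\in\mathbb R^q$, for $0\le t\le n$, be deterministic, with $q\ge1$. An index is a *knot at* $v\in\mathbb R^q$ if it uniquely maximises $z_t+\langle v,y_t\rangle+\lambda t$ for some $\lambda$. For an interior index, this means that the graph of $z+\langle v,y\rangle$ lies strictly above every chord spanning that index. The set of $v$ at which a given index is a knot is convex.

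**Lemma 2.** *Let $0<\tau<n$, $r>0$ and $w\ge1$. Let $G$ be concave and non-decreasing on $[0,\infty)$, with $G(0)=0$ and $10r\|y_t-y_\tau\|\le G(|t-\tau|)$ for all $t$. Suppose that, for some $(\lambda_0,v_0)$ and all $t\neq\tau$,*
$$d_t:=z_\tau-z_t+\langle v_0,y_\tau-y_t\rangle+\lambda_0(\tau-t)>G(|t-\tau|\wedge w).$$
*If some $\sigma$ with $0<|\sigma-\tau|\le w$ is a knot at some point of $\mathbb R^q$, then $\tau$ is a knot at a point at distance $r$ from $v_0$.*

A sharp vertex with a close neighbour is thus a knot along a segment of length $r$. This segment meets one of $\mathcal O(1/r)$ fixed hyperplanes, and each hyperplane corresponds to a stream of dimension $p-1$. This gives the following recursion.

**Proposition 3.** *Write $M_p=M_p(n,\delta)$. Then $M_1\le C(\Delta^{1/3}+\log n)$ and, for $p\ge2$,*
$$M_p\le C\big(\Delta^{1/3}M_{p-1}^{2/3}+M_{p-1}\log n\big).\tag{4}$$

The exponents of Theorem 1 solve the corresponding equation $\alpha_{j+1}=1/3+2\alpha_j/3$.

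## 5 A Mean Sequence With Many Candidates

We first give the idea informally. Over a time $T$, the noise obscures differences of slope smaller than $T^{-1/2}$. A coordinate with drift at most $\delta$ can therefore pass through about $\delta\sqrt T$ distinguishable slopes, spending time $T$ on each. This takes time $\delta T^{3/2}$. The coordinate then turns back, and a slower coordinate distinguishes its successive sweeps. Each new level raises $\delta^2T$ to the power $3/2$. Time itself serves as the slowest coordinate.

Formally, fix $1\le j\le p$ and suppose that $\Delta\ge1$. For $1\le l\le j$, set
$$\beta_l=\tfrac13(2/3)^{j-l},\quad K_l=4\lceil\Delta^{\beta_l}\rceil,\quad T_1=\Big\lfloor\frac n{K_1\cdots K_j}\Big\rfloor,\quad T_{l+1}=K_lT_l.$$
For $l<j$, let $\omega_l(t)=\operatorname{dist}(t,2T_{l+1}\mathbb Z)$, a triangular wave. Let $\omega_j(t)=t$. Let $\psi_l$ be the continuous concave function on $[0,\infty)$ with $\psi_l(0)=0$ and slope $-(b\wedge K_l)/K_l$ on $[bT_l,(b+1)T_l]$, for $b=0,1,\dots$. With $\delta'=\delta/(2j)$, define the means through their partial sums:
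$$\mathbb ES_t=\delta'\Big(\sum_{l=1}^j\psi_l(\omega_l(t)),\ \omega_1(t),\dots,\omega_{j-1}(t),\ 0,\dots,0\Big).\tag{5}$$
All the $\omega_l$ and $\psi_l$ are 1-Lipschitz, so $\|\mu_t\|\le\delta$.

**Proposition 4.** *If $\Delta\ge1$ and $T_1\ge16p$, the means defined by (5) satisfy*
$$\mathbb EV_n\ge c\,\Delta^{\alpha_j}(\log T_1)^{p-j}.$$

## 6 Discussion

Under Gaussian noise, the $\log^p n$ bound on the hull holds for arbitrary fluctuations of the mean up to order $n^{-1/2}\log^{3/2}n$, and no further. Beyond that size, the worst-case growth is given by Theorem 1. A user who raises the threshold to tolerate an unstable baseline may therefore incur a large computational cost, which simulations with constant means would not reveal.

The extremal means are highly structured, and particular trends may produce far fewer vertices. Our constants are not optimised in $p$, and the proofs use Gaussianity. Corollary 2 counts stored candidates and full scans of them. It does not bound the time of methods that evaluate only some of the stored candidates. We do not claim that the power of $h$ in Theorem 2 is optimal.

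# Supplementary Material

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Write $Z=Z_B$ for the block containing $\tau$. As a function of $\xi$, $Z$ is a seminorm. Since $b-a\le3s$ in its definition, Cauchy–Schwarz gives $Z(\xi)\le3^{1/4}\|\xi\|$.

For $i\ge1$, define
$$E_i=\{\xi\in\mathcal A:\ \tau\text{ exposed},\ i-1\le Z<i\},\qquad s_i=\lfloor s/i^4\rfloor.$$
Let $\zeta_i\in\mathbb R^n$ be the vector of increments of $t\mapsto-G_\tau(|t-\tau|\wedge s_i)$. Split it as $\zeta_i'+\zeta_i''$, according to the two terms of $G_\tau$. Then $\|\zeta_i'\|^2\le2$ and, by (3), $\|\zeta_i''\|^2\le2/\log n\le2$. In particular $\|\zeta_i\|^2\le8$.

*Cost of the shift.* The product $\langle\zeta_i',\xi\rangle$ is $s^{-1/2}$ times a difference of two increments of $W$. Each increment spans at most $s_i$ steps inside $B^+$. Hence, on $E_i$,
$$|\langle\zeta_i',\xi\rangle|\le2s^{-1/2}\,i\,(ss_i)^{1/4}\le2.$$
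The Gaussian tail bound gives $\mathbb P(\langle\zeta_i'',\xi\rangle>3)\le n^{-9/4}$, and $\zeta_i''=0$ for $i>n$. So the sets $E_i'=E_i\cap\{\langle\zeta_i'',\xi\rangle\le3\}$ satisfy
$$\sum_i\mathbb P(E_i)\le\frac1n+\sum_i\mathbb P(E_i').$$
For $\xi\in E_i'$, the ratio of the Gaussian densities at $\xi+\zeta_i$ and at $\xi$ is $\exp(-\langle\zeta_i,\xi\rangle-\|\zeta_i\|^2/2)\ge e^{-9}$. Therefore $\mathbb P(E_i')\le e^9\,\mathbb P(E_i'+\zeta_i)$.

*Effect of the shift.* Let $\xi'\in E_i'+\zeta_i$. Then $\operatorname{dist}(\xi',\mathcal A)\le3$. For the noise $\xi'$ and some $f\in\mathcal F$, the index $\tau$ beats each $t\neq\tau$ by more than $G_\tau(|t-\tau|\wedge s_i)$. Since $3^{1/4}\sqrt8<4$,
$$i-5<Z(\xi')<i+4.$$
The left inequality gives $w_\tau(\xi')\le s_i$, so $\tau$ is sharp for $\xi'$. Together, the two inequalities show that a point belongs to at most nine of the sets $E_i'+\zeta_i$. Summing over $i$ completes the proof. ∎

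### A.2 Proof of Lemma 2

By symmetry, assume that $\sigma>\tau$. Put $\ell=\sigma-\tau$ and $\gamma=G(\ell)/\ell$. Let $\sigma$ be a knot at $v_0+\rho r\theta$, where $\rho\ge0$ and $\|\theta\|=1$. Set $d_\tau=0$ and $\eta_t=r\langle\theta,y_t-y_\tau\rangle$. Then the graph of
$$F(t)=-d_t+\rho\eta_t$$
lies, at $\sigma$, strictly above every chord spanning $\sigma$. We have $|\eta_t|\le G(|t-\tau|)/10$. Since $G(k)/k$ is non-increasing,
$$|\eta_t|\le\gamma|t-\tau|/10\quad\text{whenever }|t-\tau|\ge\ell.\tag{6}$$

Suppose that $\tau$ is not a knot at $v_0+r\theta$. Then there are $a=\tau-k$ and $b=\tau+k'$, with $k,k'\ge1$, such that
$$\frac{d_a}k+\frac{d_b}{k'}\le\frac{\eta_a}k+\frac{\eta_b}{k'}.\tag{7}$$

*The chord is long on both sides.* Let $k_0=k\wedge k'$. If $k_0\le w$, the left side of (7) exceeds $G(k_0)/k_0$, while the right side is at most $G(k_0)/(5k_0)$. This is impossible, so $k,k'>w\ge\ell$.

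*The value of $\rho$ is bounded.* Let $\bar d$ and $\bar\eta$ be the affine functions that agree with $d$ and $\eta$ at $a$ and $b$. By (7) and the assumption on $d$,
$$\bar\eta(\tau)\ge\bar d(\tau)>G(w)\ge G(\ell).$$
As $\bar d(\tau-\ell)\ge0$, we have $\bar d(\sigma)\le2\bar d(\tau)$. By (6), the slope of $\bar\eta$ is at most $\gamma/10$ in absolute value. Thus
$$\bar\eta(\sigma)-\eta_\sigma\ge\bar d(\tau)-G(\ell)/5\ge\tfrac45\bar d(\tau).$$
Comparing $F(\sigma)$ with the chord from $a$ to $b$ gives
$$\rho\,(\bar\eta(\sigma)-\eta_\sigma)<\bar d(\sigma)-d_\sigma\le2\bar d(\tau).$$
Hence $\rho<5/2$.

*The contradiction.* Comparing $F(\sigma)$ with the chord from $\tau$ to $b$ gives
$$F(b)/k'<F(\sigma)/\ell\le-\gamma+\rho\gamma/10.$$
By (6), it follows that $d_b/k'>\gamma-\rho\gamma/5\ge\gamma/2$. But (6) and (7) give $d_b/k'\le\gamma/5$. So $\tau$ is a knot at $v_0+r\theta$. ∎

### A.3 A concave envelope for the noise

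**Lemma 3.** *Let $Y_0,\dots,Y_n$ be a standard Gaussian random walk in $\mathbb R^q$. There is $C_0=C_0(q)\ge1$ such that the following holds with probability at least $1-1/n$. For every $\tau$ there is a concave non-decreasing function $H_\tau$ on $[0,\infty)$, with $H_\tau(0)=0$, such that*
$$\|Y_t-Y_\tau\|\le H_\tau(|t-\tau|)\ \text{ for all }t,\qquad\sum_{k\ge1}(H_\tau(k)-H_\tau(k-1))^2\le C_0^2\log n.$$

*Proof.* Consider a scalar standard Gaussian walk with $N\le n$ steps. The slopes of its least concave majorant form the Euclidean projection of its increments onto the cone of non-increasing sequences. The expected squared norm of this projection is $\sum_{k\le N}1/k$ (Amelunxen et al., 2014). The norm is a 1-Lipschitz function of the increments. By Gaussian concentration, it is at most $C\sqrt{\log n}$ outside an event of probability $1/(4qn(n+1))$.

Hold the majorant constant after its maximum. This gives a non-negative, non-decreasing concave majorant, and does not increase the sum of squared slopes. Let $H_\tau$ be the sum of these majorants for the $4q$ walks $k\mapsto\pm(Y^i_{\tau\pm k}-Y^i_\tau)$, where the two signs are chosen separately. A union bound and the triangle inequality give the result. ∎

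### A.4 Proof of Proposition 3

We use one elementary optimisation twice. Let $L$ be a positive integer and $b,R\ge0$. If $X\le CL$, then
$$X\le C\big(L/s+b\sqrt{s/L}+R\big)\ \text{ for all integers }1\le s\le L\quad\Longrightarrow\quad X\le C(1+b^{2/3}+R).\tag{8}$$
Indeed, take $s=L$ if $b\le1$, use $X\le CL$ if $b^{2/3}\ge L$, and otherwise take $s=\lceil Lb^{-2/3}\rceil$.

The indices $0$ and $n$ contribute two vertices. Below we count only interior indices.

**The case $p=1$.** The class of means is invariant under a change of sign and under time reversal. It therefore suffices to count the indices $1\le\tau\le n/2$ that uniquely maximise $S_t+\lambda t$ for some $\lambda$.

For a power of two $L\le n/2$, let $J_L=\{\tau:L\le\tau<2L,\ \tau\le n/2\}$. Apply Lemma 1 with $s\le L$, $\Gamma_\tau=0$ and $\mathcal F=\{t\mapsto\mathbb ES_t+\lambda t:\lambda\in\mathbb R\}$. For each sharp $\tau\in J_L$, choose a value $\lambda_\tau$ that witnesses sharpness. Comparing $\tau$ with $\tau\pm L$ gives
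$$|\lambda_\tau|\le\Lambda:=\max_{t\in J_L}\max_{\pm}\frac{|S_{t\pm L}-S_t|}L.$$
Doob's inequality gives $\mathbb E\Lambda\le\delta+CL^{-1/2}$.

If $\sigma<\tau$ are both sharp, adding their defining inequalities shows that $\lambda_\tau>\lambda_\sigma$. If they lie in the same piece, it shows that $\lambda_\tau-\lambda_\sigma>2/\sqrt s$. The number of sharp indices in $J_L$ is therefore at most $\Lambda\sqrt s$ plus the number of pieces meeting $J_L$.

By Lemma 1 and (2), the expected number of exposed indices in $J_L$ is at most
$$C\big(L/s+(1+\delta\sqrt L)\sqrt{s/L}\big).$$
By (8), it is at most $C(1+(\delta^2L)^{1/3})$. Summing over $L$ gives $M_1\le C(\log n+\Delta^{1/3})$.

**The case $p\ge2$.** Put $q=p-1$ and fix $1\le s\le n$. An interior vertex is exposed by some $(\lambda,u)$ with $u\ne0$. Divide this pair by the largest absolute coordinate of $u$. By symmetry, at the cost of a factor $2p$, it suffices to consider $u=(1,v)$ with $v\in[-1,1]^q$.

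Write $S_t=(z_t,y_t)\in\mathbb R\times\mathbb R^q$ and condition on $y$. The process $W=z-\mathbb Ez$ is a standard Gaussian walk independent of $y$. Apply Lemma 3 to $Y=y-\mathbb Ey$. Its exceptional event contributes at most one to the expected count. Outside that event, set
$$\Gamma_\tau=\frac{H_\tau}{C_0\log n},\qquad r=\frac1{10(\delta\sqrt s+C_0\log n)}.$$
Then (3) holds and $G_\tau$ is concave. With $k=|t-\tau|$,
$$10r\|y_t-y_\tau\|\le10r(\delta k+H_\tau(k))\le G_\tau(k).$$
We apply Lemma 1, conditionally on $y$, to
$$\mathcal F=\{t\mapsto\mathbb Ez_t+\langle v,y_t\rangle+\lambda t:\ v\in[-1,1]^q,\ \lambda\in\mathbb R\}.$$
It remains to count the sharp indices.

By (2), the expected number of sharp indices that share their piece with no other sharp index is at most $Cn/s$.

Any other sharp index $\tau$ has a knot within distance $w_\tau$. By Lemma 2 and convexity, $\tau$ is a knot along a closed segment of length $r$ contained in $[-2,2]^q$. Some coordinate varies by at least $r/q$ along this segment. Thus $\tau$ is a knot at some $v$ satisfying
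$$v_i=\kappa,\qquad\text{for some }1\le i\le q\text{ and }\kappa\in(r/q)\mathbb Z\cap[-2,2].$$
The list of pairs $(i,\kappa)$ is deterministic and has at most $C/r$ elements.

For each pair, consider the $(p-1)$-dimensional stream with partial sums
$$\Big(\frac{z_t+\kappa y_t^i}{\sqrt{1+\kappa^2}},\ (y_t^{i'})_{i'\ne i}\Big).\tag{9}$$
Every knot at a point with $v_i=\kappa$ is a hull vertex for this stream. The map defining (9) has orthonormal rows. Unconditionally, the stream therefore has standard Gaussian noise and means of norm at most $\delta$, so it has at most $M_{p-1}$ vertices in expectation. Averaging over $y$, we obtain
$$M_p\le C\big(n/s+(\delta\sqrt s+\log n)M_{p-1}\big).$$
Now apply (8) with $L=n$, $b=\sqrt\Delta\,M_{p-1}$ and $R=M_{p-1}\log n\ge1$. This gives (4). ∎

### A.5 Proof of Theorem 2

For $A\ge1$, let $\mathcal N_A$ be the event that $\|S_b-S_a\|\le A\sqrt{b-a}$ for all $0\le a<b\le n$. The event in the theorem is $\mathcal N_{\sqrt h}$. Let $Q_p(A)$ be the supremum of $\mathbb E[V_n\mathbf 1_{\mathcal N_A}]$ over all deterministic means.

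The event $\mathcal N_A$ is invariant under the symmetries used in Section A.4. It also implies the same event for each projected stream (9). We repeat that section, taking $\mathcal A$ to be the set of first-coordinate noise vectors for which $\mathcal N_A$ holds, given the other coordinates. By Cauchy–Schwarz, $\operatorname{dist}(\xi,\mathcal A)\le3$ implies $\mathcal N_{A+3}$. By Lemma 1, we need only count sharp indices on $\mathcal N_{A+3}$.

For $p=1$, this event gives $\Lambda\le(A+3)/\sqrt L$. By (8) with $b=A+3$, each $J_L$ contributes at most $CA^{2/3}$. Hence $Q_1(A)\le CA^{2/3}\log n$.

For $p\ge2$, we may restrict to paths $y$ with $\|y_b-y_a\|\le A\sqrt{b-a}$ for all $a<b$, since otherwise $\mathcal A$ is empty. In place of Lemma 3, take
$$s=n,\qquad\Gamma_\tau(k)=\frac{\sqrt k}{2\log n},\qquad r=\frac1{20A\log n}.$$
Condition (3) holds because $\sum_{k\le n}(\sqrt k-\sqrt{k-1})^2\le\sum_{k\le n}1/k\le2\log n$. Also $10r\|y_t-y_\tau\|\le G_\tau(|t-\tau|)$. The same count of sharp indices now gives
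$$Q_p(A)\le C\big(1+A\log n\;Q_{p-1}(A+3)\big).$$
By induction, $Q_p(A)\le CA^{p-1/3}\log^p n$. Take $A=\sqrt h$. ∎

## B Proof of Proposition 4

### B.1 Plateaus of the mean

We have $4\Delta^{\beta_l}\le K_l\le8\Delta^{\beta_l}$ and $\sum_{i=l}^j\beta_i=1-2\beta_l$. For $l=1$ this sum is $\alpha_j$. Since $T_1\ge8$, we also have $T_{j+1}\le n\le9T_{j+1}/8$. Consequently
$$\delta^2T_l=\frac{\delta^2T_{j+1}}{K_l\cdots K_j}\ge c\Delta^{2\beta_l},\qquad\text{and so}\qquad\frac{\delta}{K_l}\ge\frac c{\sqrt{T_l}}.\tag{10}$$

A *cell of level $l$* is an interval $[iT_l,(i+1)T_l]\subseteq[0,T_{j+1}]$ with $i$ an integer. Each cell $I$ of level one determines a chain of cells $I=I_1\subset\dots\subset I_{j+1}=[0,T_{j+1}]$. Call $I$ *central* if each $I_l$, for $l\le j$, lies in the middle half of $I_{l+1}$. The number of central cells is $\prod_l(K_l/2)\ge\Delta^{\alpha_j}$.

Fix a central cell $I$. The function $\omega_l$ maps $I_{l+1}$ isometrically onto $[0,T_{l+1}]$. It maps $I_l$ onto $[a_lT_l,(a_l+1)T_l]$, for an integer $a_l$ with $K_l/4\le a_l<3K_l/4$. The function $x\mapsto\psi_l(x)+a_lx/K_l$ is constant on this last interval, and falls at rate at least $1/K_l$ on both sides of it.

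Consider the following linear function of $P(t)$:
$$F(t)=S_t^1+\sum_{l<j}\frac{a_l}{K_l}S_t^{l+1}+\delta'\frac{a_j}{K_j}\,t.$$
By (5), $\mathbb EF(t)=\text{constant}-\delta'D(t)$, where $D=0$ on $I$ and
$$D(t)\ge\sum_{l=1}^j\frac{\operatorname{dist}(\omega_l(t),\omega_l(I_l))}{K_l}.\tag{11}$$

**Lemma 4.** *Let $\tau\in I$, $t\in[0,n]$ and $k=|t-\tau|\ge2T_1$. Then, for some $l\le j$, we have $k\ge T_l/8$ and $D(t)\ge k/(72K_l)$.*

*Proof.* Take the least $l\ge1$ with $\operatorname{dist}(t,I_{l+1})\le T_{l+1}/8$. We have $l\le j$ because $n\le9T_{j+1}/8$. Put $d=\operatorname{dist}(t,I_l)$. Then $d>T_l/8$, by minimality if $l\ge2$, and because $d\ge k-T_1$ if $l=1$. Hence $T_l/8\le k\le d+T_l\le9d$.

If $t\in I_{l+1}$, the distance from $\omega_l(t)$ to $\omega_l(I_l)$ equals $d$. Otherwise $\omega_l(t)$ is within $T_{l+1}/8$ of $0$ or of $T_{l+1}$. As $I$ is central, the distance is then at least $T_{l+1}/8\ge d/8$. In both cases (11) gives the claim. ∎

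Put $m=p-j$ and $u=(1,a_1/K_1,\dots,a_{j-1}/K_{j-1})$, so that $1\le\|u\|\le\sqrt j$. Define
$$R_t=\big(F(t)/\|u\|,\ S_t^{j+1},\dots,S_t^p\big)\in\mathbb R^{m+1}.$$
Up to a translation, $R_t=X_t-\tilde D(t)e_1$. Here $X$ is a standard Gaussian walk in $\mathbb R^{m+1}$, $e_1$ is the first basis vector, and $\tilde D=\delta'D/\|u\|$ is non-negative and zero on $I$. By Lemma 4 and (10), there is $c_0=c_0(p)>0$ such that
$$\tau\in I,\ k=|t-\tau|\ge2T_1\quad\Longrightarrow\quad k\ge T_l/8\ \text{ and }\ \tilde D(t)\ge\frac{c_0k}{\sqrt{T_l}}\ \text{ for some }l\le j.\tag{12}$$

The points $R_t$ are almost surely distinct, and are the images of the $P(t)$ under one linear map. So if $R_\tau$ is a vertex of their hull, then $\tau$ is counted by $V_n$.

### B.2 Vertices on one plateau

**Lemma 5.** *The expected number of $\tau\in I$ for which $R_\tau$ is a vertex of the hull of $R_0,\dots,R_n$ is at least $c(\log T_1)^m$.*

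*Proof.* Let $U$ be a scalar standard Gaussian walk started at zero, and define
$$\mathcal E=\{U_k<0\text{ for }1\le k\le2T_1\}\cap\bigcap_{l=1}^j\Big\{U_k<\frac{c_0k}{2\sqrt{T_l}}\text{ for }T_l/8\le k\le n\Big\}.$$
By Sparre Andersen's theorem, the walk stays negative for $N$ steps with probability $4^{-N}\binom{2N}N\ge cN^{-1/2}$ (Feller, 1971, Chapter XII).

For a Brownian motion $\mathsf B$, time inversion shows that $\sup_{t\ge T/8}\mathsf B_t/t$ has the law of $\sqrt{8/T}\,|\mathcal N(0,1)|$. Each of the other $j$ events therefore has probability at least $c$.

All $j+1$ events are decreasing in the independent increments of $U$. By Harris's inequality, the probability of their intersection is at least the product of their probabilities. Thus
$$\mathbb P(\mathcal E)\ge cT_1^{-1/2}.\tag{13}$$

If $m=0$, apply (12) and (13) to the two independent walks leaving $\tau$. Each $\tau\in I$ is the unique maximiser of $R$ with probability at least $c/T_1$, and the lemma follows. From now on, let $m\ge1$.

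*Facets.* We adapt the facet calculation of Barndorff-Nielsen and Baxter (1963) and Vysotsky and Zaporozhets (2018). Choose an integer $\tau_0$ in the first half of $I$, and integer gaps $1\le g_1,\dots,g_m\le T_1/(2m)$. Put $\tau_i=\tau_{i-1}+g_i\in I$ and $E_i=X_{\tau_i}-X_{\tau_{i-1}}$.

Almost surely the $E_i$ span a hyperplane, with a unit normal $\nu$ satisfying $\nu_1>0$. By rotation invariance, $\nu$ is uniform on the half-sphere, so $\mathbb P(\nu_1\ge1/2)$ is a positive constant.

Condition on $E_1,\dots,E_m$. Between consecutive $\tau_i$, the process $\langle\nu,X_t-X_{\tau_0}\rangle$ is a scalar Gaussian bridge from zero to zero. Before $\tau_0$ and after $\tau_m$, it is a scalar standard Gaussian walk. These $m+2$ parts are independent.

Almost surely, exactly one cyclic shift of the increments of a bridge keeps it negative at all interior times. The $i$th bridge therefore stays negative with probability $1/g_i$. If $\nu_1\ge1/2$ and both outer walks satisfy $\mathcal E$, then (12) gives $\langle\nu,R_t-R_{\tau_0}\rangle<0$ for all $t\notin[\tau_0,\tau_m]$.

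It follows that $R_{\tau_0},\dots,R_{\tau_m}$ are the vertices of a facet with outer normal $\nu$, with conditional probability at least
$$\frac{c\,\mathbf 1\{\nu_1\ge1/2\}}{T_1\,g_1\cdots g_m}.\tag{14}$$

*From facets to vertices.* Project along $e_1$ all facets whose outer normal has a positive first coordinate. Their images in $\mathbb R^m$ have disjoint interiors. Normalise solid angles so that the whole of $\mathbb R^m$ has angle one. The angles of these images at any one projected vertex then sum to at most one.

Let $\Theta(E_1,\dots,E_m)$ be the sum of the vertex angles of the projected simplex with successive edges $E_1,\dots,E_m$. The number of vertices with index in $I$ is at least the sum of $\Theta$ over the facets found above.

The $m!$ orderings of the edges give simplices that tile the parallelepiped spanned by the projected edges. This is the standard triangulation of a cube, and its only vertices are the corners. The corner angles of a parallelepiped sum to one. Hence
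$$\sum_{\pi}\Theta(E_{\pi(1)},\dots,E_{\pi(m)})=1,$$
where the sum is over all permutations.

The normal $\nu$, the product of the gaps and the range of the gaps are all invariant under permutations. We multiply (14) by $\Theta$, take expectations, and sum over the gaps and over the at least $T_1/2$ values of $\tau_0$. The expected number of vertices with index in $I$ is then at least
$$\frac{T_1}2\cdot\frac c{T_1}\cdot\frac{\mathbb P(\nu_1\ge1/2)}{m!}\Big(\sum_{g\le T_1/(2m)}\frac1g\Big)^m\ge c(\log T_1)^m.\qquad∎$$

Each index belongs to at most two cells of level one. Summing Lemma 5 over the central cells proves Proposition 4. ∎

## C Proofs of Theorem 1 and Its Corollaries

### C.1 Proof of Theorem 1

*Upper bound.* Clearly $V_n\le n+1$. Proposition 3 gives $M_1\le C\Phi_1$. For $p\ge2$, we have $\Phi_{p-1}\log n\le\Phi_p$. Since $\log n\ge1$ and $\alpha_{j+1}=1/3+2\alpha_j/3$, we also have
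$$\Delta^{1/3}\Phi_{p-1}^{2/3}\le\sum_{j=0}^{p-1}\Delta^{\alpha_{j+1}}(\log n)^{2(p-1-j)/3}\le\Phi_p.$$
Induction using (4) gives $M_p\le C\Phi_p$.

*Lower bound.* Since $V_n\ge2$, we may assume that $n$ exceeds a constant depending on $p$. For zero means, $\mathbb EV_n\sim(2/p!)\log^p n$ (Pishchagina et al., 2025, Corollary 1). This gives the term $j=0$, and settles the case $\Delta<1$.

Suppose that $1\le\Delta\le n$. For each $1\le j\le p$, the construction has $T_1\ge\lfloor8^{-j}n^{(2/3)^j}\rfloor$. So $T_1\ge16p$ and $\log T_1\ge c\log n$. By Proposition 4, $M_p$ is at least a constant times each term of $\Phi_p$. Hence $M_p\ge c\Phi_p$.

Finally, suppose that $\Delta>n$. Then $\log n\le\log\Delta$, so $\Phi_p\le C\Delta^{\alpha_p}$. If $\Delta^{\alpha_p}\le n/(16p\,8^p)$, Proposition 4 with $j=p$ gives $M_p\ge c\Delta^{\alpha_p}$. Otherwise, decrease $\delta$ until equality holds in this condition. Since $M_p$ is non-decreasing in $\delta$, the same proposition gives $M_p\ge cn$. ∎

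### C.2 Proof of Corollary 1

For fixed $\delta>0$, the term $j=p$ dominates $\Phi_p$ and is $o(n)$. This gives the first statement. For the second, the term $j=1$ shows that $\Delta=\mathcal O(\log^3n)$ is necessary. It is sufficient because $\alpha_j\le j/3$ for all $j$. ∎

### C.3 Proof of Corollary 2

Reversing the order of the observations replaces $P(t)$ by $P(n)-P(n-t)$. It sends a vertex $\tau$ exposed by $(\lambda,u)$ to the vertex $n-\tau$ exposed by $(-\lambda,-u)$.

For the first statement, the upper bound follows from Theorem 1, since $\Phi_p$ increases with $n$. For the lower bound, reverse the means if necessary, so that indices $\tau\le n/2$ account for at least half of $\mathbb EV_n$. Each such vertex is also a vertex at every time $N\in[n/2,n]$.

For the second statement, the set of pairs $(\lambda,u)$ exposing a given vertex is open, so it contains one with $\lambda\ne0$ and $u\ne0$. After reversing the means if necessary, vertices exposed by such a pair with $\lambda>0$ account for at least half of $\mathbb EV_n$. We show that each such vertex $\tau<n$ belongs to $\mathcal T_n$.

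Put $\theta=-2\lambda u/\|u\|^2$, so that $(\|\theta\|^2,-2\theta)$ is a positive multiple of $(\lambda,u)$. This is the rescaling behind Theorem 2 of Pishchagina et al. (2025). It follows that $\tau$ uniquely maximises
$$\phi(t)=2\langle\theta,S_n-S_t\rangle-\|\theta\|^2(n-t),\qquad0\le t\le n.$$
In particular, $\phi(\tau)>\phi(n)=0$.

Continue the data with $x_t=\theta$ for all $t>n$. As $N\to\infty$, a candidate $t\le n$ has value $\|\theta\|^2(N-n)+\phi(t)+o(1)$ in (1). A candidate $t>n$ has value less than $\|\theta\|^2(N-n)$. So $\tau$ is the unique maximiser for large $N$. Exactness gives $\tau\in\mathcal T_N$, and therefore $\tau\in\mathcal T_n$. ∎
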